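# PageRank Fairness for Many Groups: Rounding Link Recommendations at the Scale of One Link

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link recommendations can move PageRank towards a group that has too little of it. When many groups have targets, the best *fractional* links are given by a linear program. Passing to real links is the difficult step, because each link changes the PageRank that the others carry. We prove a rounding theorem for this step. Consider a directed graph with restart probability $\gamma$, in which each user adds a prescribed number of links from a candidate list and each node lies in at most $t$ groups with minimum shares. Let $\kappa=(1-\gamma)/\gamma$, and let $\Delta$ be the largest PageRank per outgoing link of a user in the fractional solution, so that one link is worth at most $\kappa\Delta$ to a group. For fixed $\gamma$, we find real links in deterministic polynomial time such that every group loses $O(t\kappa\Delta)$, whatever the number of nodes and groups. If all users end with at least $D>\kappa$ outgoing links (six suffice for $\gamma=0.15$), the loss is at most $t\kappa\Delta/(1-\sqrt{\kappa/D})^2$. For disjoint groups this tends to the worth of exactly one link as $D$ grows, which is optimal. Without the degree condition, our constant is roughly doubly exponential in $1/\gamma$.

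**KEYWORDS:** PageRank, group fairness, link recommendation, iterative rounding, discrepancy

## 1 INTRODUCTION

PageRank [3] determines how much attention the members of a network receive, and it can give a group much less than its proper share. One remedy is to change the algorithm or its transition probabilities [10, 20, 21]. Tsioutsiouliklis, Pitoura, Semertzidis and Tsaparas [19] proposed to repair the network instead, by recommending links. They computed the effect of new links out of one node, and selected links greedily in favor of one group.

A real population has many groups, some of them small, and what one gains the others lose. With fractional links, all groups can be balanced by linear programming [8]. Users, however, add whole links. The success of the approach of [19] therefore depends on the following question: *how much of the fairness attainable with weights is attainable with actual links?*

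Independent rounding is too coarse. If $N$ equally important users each toss a coin between two groups, the typical error is worth about $\sqrt N$ links. For linear allocation problems, classical theorems reduce the error to a single item [1, 2, 13], but they need items of fixed size. The size of a link is the PageRank of its source divided by its degree, and this depends on how all other links are rounded. A rounding error enlarges other links, whose errors then grow in turn, around every cycle of the graph.

We show that this feedback can be controlled. Our setting is a directed graph in which each user adds a prescribed number of recommended links. The unit of error is the *link value* $\kappa\Delta$ of the fractional solution, which bounds the effect of redirecting one link. Our contributions are the following.

- For fixed $\gamma$, every fractional recommendation can be rounded with an error of $O(t)$ link values for each group, where $t$ bounds the number of requirements at a node (Theorem 5.5). The constant depends only on $\gamma$, but is very large.
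- If users end with at least $D>\kappa$ links, the error is at most $t/(1-\sqrt{\kappa/D})^2$ link values (Theorem 5.3). This covers ten links per user and $\gamma=0.15$, as in [19], on every graph. The same rounding can protect the personalized PageRank shares of all nodes, and it loses no traffic-weighted relevance.
- We obtain a polynomial-time recommendation algorithm that competes with every recommendation, up to this error in that recommendation's own link value (Corollary 5.6). For fixed $\gamma$, we also obtain a constant-factor approximation for minimizing the largest PageRank (Corollary 5.7).
- Already for disjoint groups, rounding can lose arbitrarily close to one link value, and guaranteeing less than half a link value above the integral optimum is NP-hard (Theorem 6.1).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the joint effect of many links, Section 5 gives the algorithms, and Section 6 the lower bounds. Section 7 concludes.

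## 2 RELATED WORK

**PageRank fairness.** Fair variants of PageRank are given in [10, 20]. Link additions [19] and rewirings [14] have been used to favor a single group. For several groups, Wang, Zhou and Gionis [21] compute locally optimal edge weights. Gupta et al. [9] add a budgeted number of edges to approach prescribed scores. They rule out constant-factor approximation of the error unless P = NP, give heuristics, and note that additive guarantees remain possible. Their budget is global, whereas ours is per user.

**Optimizing PageRank by links.** One linear function of PageRank can be optimized in polynomial time when the choices of different nodes are not coupled [5, 8]. The closest work to ours is that of Fercoq, Akian, Bouhtou and Gaubert [8]. They solve the continuous problem with linear coupling constraints, which include group targets. For the discrete problem with such constraints they give a heuristic, whose quality is certified instance by instance. We use their type of relaxation. To our knowledge, no earlier rounding has an error proportional to one link and independent of the number of nodes and groups.

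**Deterministic policies.** Choosing links amounts to choosing a deterministic stationary policy in a Markov decision process, which is NP-hard under constraints [6]. Feinberg and Piunovskiy [7] show that such policies lose nothing in atomless models. Our bounds are a finite counterpart, in which the atoms are links. McMahan's approximation scheme [15] uses policies with memory, which a graph cannot implement. Peng [16] rounds sparse policy changes using curvature bounds.

**Rounding.** The idea of enforcing a constraint until the remaining variables can no longer hurt it is due to Beck and Fiala [1]; see also [11]. Errors of one item, with an objective preserved, come from scheduling and allocation [2, 13, 18]. Items whose size depends on the rounding appear in confluent flows, where a logarithmic loss is necessary [4]. We use the example of [4] in a lower bound, and the majority-coloring argument of [12] to treat low degrees.

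## 3 DEFINITIONS

### 3.1 PageRank and Recommendations

Let $G=(V,E)$ be a directed graph with $n$ nodes. Node $x$ has out-neighbors $N_x$ and out-degree $d_x$. A set $U\subseteq V$ of *users* receives recommendations. User $x$ has a candidate list $C_x\subseteq V\setminus(N_x\cup\{x\})$ and is to add exactly $k_x$ links, where $1\le k_x\le|C_x|$. Its final degree is $D_x=d_x+k_x$, and we put $D=\min_{x\in U}D_x$.

A *fractional recommendation* $z$ assigns $z_{xy}\in[0,1]$ to each candidate link $(x,y)$, with $\sum_y z_{xy}=k_x$. It is *integral* if all entries are 0 or 1. The transition matrix is
$$\mathbf P^z_{xy}=\mathbf P^0_{xy}+z_{xy}/D_x,$$
where the second term is present only for candidate links. For a user $x$, the row $\mathbf P^0_x$ puts $1/D_x$ on each node of $N_x$. Every other node keeps its usual row, which is uniform over $V$ if it has no out-edges. For integral $z$, this is the ordinary walk on the graph with the recommended links added.

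Let $\gamma\in(0,1)$ be the restart probability, and put $\beta=1-\gamma$ and $\kappa=\beta/\gamma$. Define
$$\mathbf Q^z=\gamma(\mathbf I-\beta\mathbf P^z)^{-1}=\gamma\sum_{j\ge0}\beta^j(\mathbf P^z)^j. \tag{1}$$
Row $y$ of $\mathbf Q^z$ is the personalized PageRank vector $\mathbf p^z_y$, a probability vector. The PageRank vector is $\mathbf p^z=\mathbf v^T\mathbf Q^z$. The jump vector $\mathbf v$ is any distribution with positive entries, by default the uniform one. We write $\mathbf p(S)=\sum_{u\in S}\mathbf p(u)$. All input numbers are rational.

The PageRank per link of user $x$ is $q^z_x=\mathbf p^z(x)/D_x$. For $X\subseteq U$, let
$$\Delta_X(z)=\max_{x\in X}q^z_x,\qquad \Delta(z)=\Delta_U(z).$$
We call $\kappa\Delta(z)$ the *link value* of $z$.

### 3.2 Fairness Requirements

A *floor* is a group $S\subseteq V$ with the demand $\mathbf p(S)\ge\phi_S$. This is the fairness notion of [19]. A *ceiling* demands $\mathbf p(S)\le\phi_S$. Groups may overlap and may be single nodes. The *unfairness* $\mathrm{unf}(z)\ge0$ is the largest amount by which $\mathbf p^z$ violates a demand.

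Two optional inputs describe the quality of the recommendations. A *list score* of user $x$ is a quantity $\sum_y c_yz_{xy}$ with $c\in[0,1]^{C_x}$, such as the total relevance of its list. The *utility* is $\sum_{(x,y)}r_{xy}\,q^z_xz_{xy}$ for given numbers $r_{xy}$. It measures relevance weighted by traffic.

Suppose that each node lies in at most $t^-$ floors and $t^+$ ceilings, and that each user has at most $t^0$ list scores. The *overlap* is $t=\max\{1,\,t^-+t^++t^0\}$. Floors for the values of one protected attribute give $t=1$, however many values there are.

We say that $z'$ is *$(a,b)$-close* to $z$ if, in passing from $z$ to $z'$:

- no floor group loses more than $a$ of PageRank, and no ceiling group gains more than $a$;
- no list score falls by more than $b$;
- the utility does not fall.

We study three questions.

**How do many links interact?** We need the exact effect of simultaneous changes at different users.

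**What does it cost to use real links?** Given $z$, we seek an integral $z'$ that is $(a,b)$-close to it, with $a$ comparable to the link value.

**How small can this cost be?** We ask for both existential and computational limits.

## 4 THE JOINT EFFECT OF MANY LINKS

The formulas of [19] concern links with a common source. For arbitrary sources we use a standard perturbation identity [17].

**Lemma 4.1.** *For fractional recommendations $z,z'$ and every $S\subseteq V$,*
$$\mathbf p^{z'}(S)-\mathbf p^z(S)=\kappa\sum_{(x,y)}q^{z'}_x\,(z'_{xy}-z_{xy})\,\mathbf p^z_y(S). \tag{2}$$
*The same holds for $\mathbf p^{z'}_v(S)-\mathbf p^z_v(S)$, with $\mathbf p^{z'}_v(x)/D_x$ in place of $q^{z'}_x$.*

*Proof.* The resolvent identity gives $\mathbf Q^{z'}-\mathbf Q^z=\kappa\,\mathbf Q^{z'}(\mathbf P^{z'}-\mathbf P^z)\mathbf Q^z$. Multiply on the right by the indicator of $S$, and on the left by $\mathbf v^T$ or by the unit vector of $v$. □

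Exchanging the roles of $z$ and $z'$ shows that redirecting one link of $z$ changes the PageRank of any group by at most $\kappa\Delta(z)$. This justifies the term link value.

In (2), the personalized vectors belong to the *old* network, and only the link sizes belong to the new one. We can therefore decide that a group is safe using the current network alone, provided that we eventually bound the single number $\Delta(z')$.

To keep unsafe groups unchanged in the meantime, we use the link flows $g_{xy}=q_xz_{xy}$ as variables, following [8].

**Lemma 4.2.** *The map $z\mapsto(\mathbf p^z,g)$ is a bijection from the fractional recommendations onto the polytope $\mathcal P$ defined by $\mathbf p\ge0$ and*
$$\mathbf p(y)=\gamma\mathbf v(y)+\beta\sum_x\mathbf p(x)\mathbf P^0_{xy}+\beta\sum_xg_{xy}\qquad(y\in V), \tag{3}$$
$$\sum_yg_{xy}=k_x\frac{\mathbf p(x)}{D_x},\qquad 0\le g_{xy}\le\frac{\mathbf p(x)}{D_x}\qquad(x\in U,\ y\in C_x). \tag{4}$$
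*On $\mathcal P$ we have $\mathbf p>0$. A linear constraint on the entries $z_{xy}$ of a single user is a linear constraint on $(\mathbf p,g)$.*

*Proof.* Every $z$ gives a point of $\mathcal P$. Conversely, (3) gives $\mathbf p\ge\gamma\mathbf v>0$, so we may set $z_{xy}=g_{xy}D_x/\mathbf p(x)$. By (4), this is a fractional recommendation, and (3) is its PageRank equation. In particular, $\mathcal P$ is bounded. For the last claim, multiply the constraint by $\mathbf p(x)/D_x$. □

## 5 LINK RECOMMENDATIONS FOR MANY GROUPS

### 5.1 The Rounding Procedure

The procedure takes a fractional recommendation $z$, a set $X\subseteq U$ and an integer $m\ge1$. It rounds the links of $X$ to multiples of $1/m$.

The *box* $\mathcal B$ consists of the fractional recommendations $\tilde z$ that agree with $z$ on users outside $X$ and satisfy $\lfloor mz_e\rfloor\le m\tilde z_e\le\lceil mz_e\rceil$ for all links $e$ out of $X$. A link out of $X$ *floats* at $\tilde z$ if $m\tilde z_e$ is not an integer. We then write $f_e\in(0,1)$ for the fractional part of $m\tilde z_e$.

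A *test* $i$ consists of:

- a linear equation on $(\mathbf p,g)$ that holds at $z$;
- a sign $s_i\in\{+1,-1\}$;
- efficiently computable weights $w_i(\tilde z,e)\ge0$.

For a family of tests, let $\alpha_+$ be the supremum of $\sum_{i:s_i=+1}w_i(\tilde z,e)$ over $\tilde z\in\mathcal B$ and links $e$ floating at $\tilde z$. Define $\alpha_-$ likewise. The *cost* of the family is $\alpha_++\alpha_-$. Cost is subadditive under unions of families.

The *size* of test $i$ at $\tilde z$ is $\sum_e(1-f_e)w_i(\tilde z,e)$ if $s_i=+1$, and $\sum_ef_ew_i(\tilde z,e)$ if $s_i=-1$. Both sums range over the floating links.

> **Algorithm 1** Round
>
> **Require:** $z$, $X$, $m$, and a family of tests of cost at most 1
>
> 1. Set $\tilde z\leftarrow z$ and make all tests active.
> 2. Release every active test $i$ of size at most 1 at $\tilde z$, and record $z^i\leftarrow\tilde z$.
> 3. If no link floats at $\tilde z$, **return** $z'=\tilde z$.
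> 4. Let $\mathcal P'\subseteq\mathcal P$ consist of the points whose recommendation lies in $\mathcal B$, agrees with $\tilde z$ on all non-floating links, and satisfies the equations of all active tests.
> 5. Replace $\tilde z$ by a vertex of $\mathcal P'$ of maximum utility, and go to line 2.

Write $[\xi]_+=\max\{\xi,0\}$.

**Lemma 5.1.** *Algorithm 1 runs in polynomial time. It returns $z'\in\mathcal B$ with no floating links and with utility at least that of $z$. For every test $i$, the recommendation $z^i$ satisfies the equation of $i$, and*
$$\sum_e\big[s_i(z'_e-z^i_e)\big]_+\,w_i(z^i,e)\le\frac1m. \tag{5}$$

*Proof.* Consider an iteration in which some link floats. Let $x$ be a user with $F_x>0$ floating links. Since $\sum_ym\tilde z_{xy}=mk_x$, the fractional parts of these links sum to an integer, which lies between 1 and $F_x-1$. Put $\nu=\sum_{x:F_x>0}(F_x-1)\ge1$. Then
$$\sum_ef_e\le\nu\qquad\text{and}\qquad\sum_e(1-f_e)\le\nu .$$
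The sizes of all tests thus sum to at most $(\alpha_++\alpha_-)\nu\le\nu$. Every test that survives line 2 has size greater than 1, so at most $\nu-1$ survive.

By Lemma 4.2, $\mathcal P'$ is a polytope, and it contains the current point. It has one variable for each node and each candidate link. Its equations are:

- the $n$ equations (3);
- one for each non-floating link;
- one budget equation for each user with $F_x>0$, the other budget equations being implied;
- at most $\nu-1$ test equations.

Their solution space has dimension at least $\nu-(\nu-1)=1$, so some inequality is tight at every vertex. The only inequalities needed are $\mathbf p\ge0$, which is never tight, and the box bounds of the floating links. Hence some link stops floating in line 5, and it stays fixed afterwards.

The number of iterations is therefore at most the number of candidate links. Each $\mathcal P'$ is described by the input, the original test equations and multiples of $1/m$, so its vertices have polynomial bit length. The utility is linear in $g$, and line 5 does not decrease it.

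Every test is eventually released, because all sizes are 0 when nothing floats. Its equation holds up to and including that moment. After the release, only links floating at $z^i$ change, and for those $-f_e\le m(z'_e-z^i_e)\le1-f_e$. So the left side of (5) is at most $1/m$ times the size of $i$ at $z^i$. □

We use two families of tests, each with a scale $\lambda>0$. In both, $e=(x,y)$.

- **Node tests.** For each $u\in V$, take the equation $\mathbf p(u)=\mathbf p^z(u)$, sign $+1$, and weight $\lambda\,\mathbf p^{\tilde z}_y(u)$.
- **Requirement tests.** For each floor or ceiling $S$, take the equation $\mathbf p(S)=\mathbf p^z(S)$ and weight $\lambda\,\mathbf p^{\tilde z}_y(S)/t$. The sign is $-1$ for a floor and $+1$ for a ceiling. For each list score $c$, take the equation that fixes its value, sign $-1$, and weight $\lambda c_y/t$ on the links of its user and 0 elsewhere.

**Lemma 5.2.** *Each of the two families has cost at most $\lambda$. If the tests of Algorithm 1 include the node tests at scale $\lambda$, then*
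$$\mathbf p^{z'}(u)\le\mathbf p^z(u)+\kappa\Delta_X(z')/\lambda\qquad\text{for all }u\in V.$$
*If they include the requirement tests at scale $\lambda$, then $z'$ is $(t\kappa\Delta_X(z')/\lambda,\ t/\lambda)$-close to $z$.*

*Proof.* Since $\mathbf p^{\tilde z}_y$ is a probability vector, the node tests have $\alpha_+\le\lambda$ and $\alpha_-=0$. The requirement tests have $\alpha_+\le\lambda t^+/t$ and $\alpha_-\le\lambda(t^-+t^0)/t$.

Let $i$ be the test of a node or group $S$. Then $\mathbf p^{z^i}(S)=\mathbf p^z(S)$. Lemma 4.1, applied to $z^i$ and $z'$, gives
$$s_i\big(\mathbf p^{z'}(S)-\mathbf p^z(S)\big)\le\kappa\,\Delta_X(z')\sum_{e=(x,y)}\big[s_i(z'_e-z^i_e)\big]_+\,\mathbf p^{z^i}_y(S).$$
By (5), the sum is at most $1/\lambda$ for a node test and at most $t/\lambda$ for a requirement test. For a list score, (5) bounds the loss by $t/\lambda$ directly. □

These bounds involve the link sizes of the *output*. It remains to bound those in terms of the input.

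### 5.2 Users with More than $\kappa$ Links

**Theorem 5.3.** *Suppose that $D>\kappa$, and let $\rho=\sqrt{\kappa/D}$. From any fractional recommendation $z$ one can compute, in deterministic polynomial time, an integral recommendation $z'$ that satisfies $\Delta(z')\le\Delta(z)/(1-\rho)$ and is $(a,b)$-close to $z$, where*
$$a=\frac{t\,\kappa\Delta(z)}{(1-\rho)^2},\qquad b=\frac t{1-\rho}.$$

*Proof.* Run Algorithm 1 with $X=U$ and $m=1$, using the node tests at scale $\rho$ and the requirement tests at scale $1-\rho$. The total cost is at most 1. The square root enters only the comparisons in line 2, which can be decided exactly by squaring.

For each user $u$, divide the node bound of Lemma 5.2 by $D_u\ge D$:
$$q^{z'}_u\le q^z_u+\frac{\kappa}{\rho D}\Delta(z')\le\Delta(z)+\rho\,\Delta(z').$$
Maximizing over $u$ gives $\Delta(z')\le\Delta(z)/(1-\rho)$. Substituting this in the last claim of Lemma 5.2 completes the proof. □

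The theorem assumes nothing about nodes that receive no recommendations. For $\gamma=0.15$ we have $\kappa=17/3$, so it applies to every graph once each user adds six links. The factor $(1-\rho)^{-2}$ is below 17 for $D\ge10$, is below 4 for $D\ge23$, and tends to 1.

List scores also let us protect personalized fairness at every node.

**Corollary 5.4.** *In Theorem 5.3, suppose that every user has the list score $c_y=\mathbf p^z_y(S)$ for some group $S$. Then for every $v\in V$,*
$$\mathbf p^{z'}_v(S)\ge\mathbf p^z_v(S)-\frac{t\kappa}{(1-\rho)D}.$$

*Proof.* By the second claim of Lemma 4.1, the change is at least $-\kappa b\sum_{x\in U}\mathbf p^{z'}_v(x)/D_x\ge-\kappa b/D$. □

For the red and blue groups of [19], two floors and two list scores per user give $t=3$. One rounding then protects the global share and all personalized shares of both groups.

### 5.3 Arbitrary Degrees

When $D\le\kappa$, the inequality for $\Delta(z')$ in the last theorem gives no bound, since an error may come back larger than it left. Nevertheless, the rounding error remains independent of the size of the instance.

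**Theorem 5.5.** *For every fixed $\gamma\in(0,1)$ there is a constant $C(\gamma)$ with the following property. From any fractional recommendation $z$ one can compute, in deterministic polynomial time, an integral recommendation $z'$ that is $(t\,C(\gamma)\Delta(z),\,4t)$-close to $z$ and satisfies*
$$\mathbf p^{z'}(u)\le\mathbf p^z(u)+C(\gamma)\Delta(z)\qquad\text{for all }u\in V.$$
*One may take $\log\log C(\gamma)=O(\gamma^{-1}\log^2(2/\gamma))$.*

The proof is in Appendix A. We first round the users of high degree. We then round the other users to a fine grid, which leaves each of them with boundedly many possible links. This allows us to split them into boundedly many classes, such that users in one class barely influence each other *whatever links are chosen later*. The classes are then rounded one at a time.

### 5.4 Choosing the Recommendations

Let $c=t\,C(\gamma)$, with $\gamma$ fixed. If $D>\kappa$, we may instead take any rational $c\ge t\kappa/(1-\rho)^2$.

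**Corollary 5.6.** *One can compute in deterministic polynomial time an integral recommendation $z'$ with*
$$\mathrm{unf}(z')\le\min_z\big(\mathrm{unf}(z)+c\,\Delta(z)\big),$$
*where the minimum is over all fractional recommendations.*

*Proof.* Both $\mathrm{unf}$ and $\Delta$ are maxima of affine functions on $\mathcal P$, so a minimizer is found by linear programming. Round it by Theorem 5.3 or 5.5. □

If a best integral recommendation $z^*$ has a few very large links, they can be enumerated first. The users with $q^{z^*}_x>\delta$ have fewer than $1/\delta$ links in total, since their PageRank sums to at most 1. We can guess their new links and treat them as existing edges. This replaces the additive term by $c\delta$, at the price of a factor $n^{O(1/\delta)}$ in time.

The same tools limit the dominance of individual nodes.

**Corollary 5.7.** *For fixed $\gamma$, the minimum of $\max_u\mathbf p^z(u)$ over integral recommendations can be approximated in polynomial time within the factor $1+C(\gamma)$. If $D>\kappa$, it can be approximated within $D/(D-\kappa)$.*

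*Proof.* Find by linear programming a fractional optimum $z$, of value $\mu$. Since $\Delta(z)\le\mu$, Theorem 5.5 gives the first claim. For the second, run Algorithm 1 with $X=U$, $m=1$ and only the node tests, at scale 1. By Lemma 5.2, the value $\mu'$ of the output satisfies $\mu'\le\mu+\kappa\mu'/D$. □

## 6 LOWER BOUNDS

The following bounds use the uniform jump vector and disjoint groups, with $t=1$. They are proved in Appendix B.

**Theorem 6.1.**

1. *For every $\gamma$, every $D\ge1$ and every $\varepsilon>0$, there are an instance with minimum final degree $D$ and a fractional $z$ such that, under every integral recommendation, some floor group loses at least $(1-\varepsilon)\kappa\Delta(z)$.*
2. *Fix $\gamma$ and $D\ge1$. On instances with floors only, in which $\Delta$ does not depend on the recommendation, it is NP-hard to distinguish whether the least unfairness of an integral recommendation is 0 or at least $\kappa\Delta/2$.*
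3. *As $\gamma\to0$, there are instances with $D=1$ and a fractional $z$ such that, under every integral recommendation, some ceiling group gains $\Omega(\log(1/\gamma))\cdot\kappa\Delta(z)$.*

By part 1, Theorem 5.3 is asymptotically exact for $t=1$. By part 2, the coefficient in Corollary 5.6 cannot be brought below $\kappa/2$ unless P = NP, even in a comparison with integral recommendations only. By part 3, without a degree condition the error in link values must depend on $\gamma$.

## 7 CONCLUSIONS

For a fixed restart probability and bounded overlap, real links attain the PageRank fairness of fractional links up to a constant number of link values. For disjoint floors and large degrees, the right number is one.

Several questions remain. At low degrees the true constant lies between logarithmic and roughly doubly exponential in $1/\gamma$, and we do not claim that the linear dependence on $t$ is optimal. Our algorithm solves a sequence of linear programs, so it is much slower than the linear-time methods of [19]. Finally, our guarantees concern the network in which the recommended links are added, and do not account for users who reject them.

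## REFERENCES

[1] J. Beck and T. Fiala. 1981. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1–8.

[2] I. Bezáková and V. Dani. 2005. Allocating indivisible goods. *SIGecom Exchanges* 5, 3, 11–18.

[3] S. Brin and L. Page. 1998. The anatomy of a large-scale hypertextual Web search engine. *Computer Networks and ISDN Systems* 30, 107–117.

[4] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. 2007. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM* 54, 4.

[5] B. C. Csáji, R. M. Jungers, and V. D. Blondel. 2014. PageRank optimization by edge selection. *Discrete Appl. Math.* 169, 73–87.

[6] E. A. Feinberg. 2000. Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.* 25, 130–140.

[7] E. A. Feinberg and A. B. Piunovskiy. 2018. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170.

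[8] O. Fercoq, M. Akian, M. Bouhtou, and S. Gaubert. 2013. Ergodic control and polyhedral approaches to PageRank optimization. *IEEE Trans. Automat. Control* 58, 134–148.

[9] P. Gupta, A. Jain, A. Mukhopadhyay, A. Bagchi, S. Ranu, and A. Chakraborty. 2026. Target PageRank: Matching prescribed PageRank scores via budgeted edge additions. arXiv:2611.06782.

[10] E. Kariotakis and A. Konar. 2026. FairRARI: A plug and play framework for fairness-aware PageRank. arXiv:2602.08589.

[11] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. 1987. Global wire routing in two-dimensional arrays. *Algorithmica* 2, 113–129.

[12] S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen, and D. R. Wood. 2017. Majority colourings of digraphs. *Electron. J. Combin.* 24, 2.

[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46, 259–271.

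[14] C. Liu, H. Sun, A. N. Zehmakan, and Z. Zhang. 2026. Efficient edge rewiring strategies for enhancing PageRank fairness. arXiv:2602.02512.

[15] J. McMahan. 2024. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183.

[16] Z. Peng. 2026. Bellman-certified rounding for sparse policy deployment in MDPs. arXiv:2610.00325.

[17] P. J. Schweitzer. 1968. Perturbation theory and finite Markov chains. *J. Appl. Probab.* 5, 401–413.

[18] D. B. Shmoys and É. Tardos. 1993. An approximation algorithm for the generalized assignment problem. *Math. Programming* 62, 461–474.

[19] S. Tsioutsiouliklis, E. Pitoura, K. Semertzidis, and P. Tsaparas. 2022. Link recommendations for PageRank fairness. In *WWW '22*.

[20] S. Tsioutsiouliklis, E. Pitoura, P. Tsaparas, I. Kleftakis, and N. Mamoulis. 2021. Fairness-aware PageRank. In *WWW '21*, 3815–3826.

[21] H. Wang, H. Zhou, and A. Gionis. 2026. Fairness-aware PageRank via edge reweighting. In *WSDM '26*.

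## A PROOF OF THEOREM 5.5

Set
$$M=\max\{2,\lceil8\kappa/\gamma\rceil\},\quad L=\lceil\gamma^{-1}\ln(2M)\rceil,\quad R=2M^{L+3},\quad C(\gamma)=(M+1)^{R^2+2}.$$

No partition can separate a user from itself, so we first bound the effect of a user's own links. This is a quantitative form of the positivity of the denominator in the gain formula of [19].

**Lemma A.1.** *For fractional recommendations $\tilde z,z'$ and every user $u$,*
$$\kappa\,q^{z'}_u\sum_y(z'_{uy}-\tilde z_{uy})\,\mathbf p^{\tilde z}_y(u)\le\beta\,\mathbf p^{z'}(u).$$

*Proof.* Put $h(y)=\mathbf p^{\tilde z}_y(u)$. By (1), $h(y)=\gamma\mathbb 1(y=u)+\beta(\mathbf P^{\tilde z}h)(y)$. Thus $h(u)\ge\gamma$, and $h(y)\le\beta\max h$ for $y\ne u$, so $h$ is largest at $u$. The left side of the claim equals
$$\mathbf p^{z'}(u)\,\frac{\beta(\mathbf P^{z'}h)(u)-\beta(\mathbf P^{\tilde z}h)(u)}{\gamma}.$$
The fraction is at most $\big(\beta h(u)-h(u)+\gamma\big)/\gamma=1-h(u)\le\beta$. □

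Call $(X,m)$ *weakly coupled at $z$* if, for every $\tilde z\in\mathcal B$ and every link $(x,y)$ floating at $\tilde z$,
$$\frac1m\sum_{u\in X\setminus\{x\}}\frac{\mathbf p^{\tilde z}_y(u)}{D_u}\le\frac1M. \tag{6}$$

**Lemma A.2.** *If $(X,m)$ is weakly coupled at $z$, one can compute in polynomial time a $z'\in\mathcal B$ with no floating links that is $(tM\Delta(z),2t)$-close to $z$ and satisfies $\mathbf p^{z'}(u)\le\mathbf p^z(u)+M\Delta(z)$ for all $u\in V$. In particular, $\Delta(z')\le(M+1)\Delta(z)$.*

*Proof.* Run Algorithm 1 with the requirement tests at scale $1/2$, the node tests at scale $1/4$, and one extra test for each $u\in X$. The extra test has equation $\mathbf p(u)=\mathbf p^z(u)$ and sign $+1$. Its weight on $(x,y)$ is
$$\frac{M\,\mathbf p^{\tilde z}_y(u)}{4mD_u}\ \text{ if }x\ne u,\qquad 0\ \text{ if }x=u.$$
By (6), the extra tests cost at most $1/4$. The total cost is therefore at most 1.

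Let $i$ be the extra test of $u$. Apply (2) to $z^i$ and $z'$ with $S=\{u\}$. Bound the links of $u$ by Lemma A.1 and all other links by (5). This gives
$$\mathbf p^{z'}(u)-\mathbf p^z(u)\le\beta\,\mathbf p^{z'}(u)+\kappa\,\Delta_X(z')\,\frac{4D_u}M .$$
Divide by $D_u$ and use $4\kappa/M\le\gamma/2$, to obtain $\gamma q^{z'}_u\le\Delta(z)+\frac\gamma2\Delta_X(z')$. Maximizing over $u\in X$ gives $\Delta_X(z')\le2\Delta(z)/\gamma$.

By Lemma 5.2, each node gains at most $8\kappa\Delta(z)/\gamma\le M\Delta(z)$. Each group error is at most $4t\kappa\Delta(z)/\gamma\le tM\Delta(z)$, and each list score falls by at most $2t$. □

The next lemma is a weighted form of an argument in [12].

**Lemma A.3.** *Let $\mathbf J$ be a nonnegative square matrix with zero diagonal and row sums at most $\Lambda$. Its indices can be partitioned in polynomial time into at most $R^2$ classes, so that $\sum_{u\in X}\mathbf J_{xu}\le\Lambda/R$ for every class $X$ and every $x\in X$.*

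*Proof.* Scan the indices in increasing order. Give $x$ the color, out of $R$ colors, that minimizes the total of $\mathbf J_{xu}$ over earlier indices $u$ of that color. Compute a second coloring in the same way in decreasing order. A class is a pair of colors. It contains at most a $1/R$ fraction of the weight from $x$ to smaller indices, and at most a $1/R$ fraction of the weight to larger indices. □

*Proof of Theorem 5.5.* We apply Lemma A.2 in stages, skipping empty sets. Call a user *low* if $D_x<M$.

*Stage 1.* Let $X$ be the set of users that are not low, and let $m=1$. Then (6) holds because $D_u\ge M$ on $X$.

*Stage 2.* Let $X$ be the set of low users, and let $m=M$. Then (6) holds because $D_u\ge1$.

Let $z^\circ$ be the result. All its entries are multiples of $1/M$, so user $x$ has at most $Mk_x$ positive entries. For a low user this is less than $M^2$. Entries equal to 0 remain 0 in all later boxes.

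Let $\mathbf H$ be obtained from $\mathbf P^0$ by adding $1/D_x$ at each position $(x,y)$ with $z^\circ_{xy}>0$. Its row sums are at most $M$, and $\mathbf P^{\tilde z}\le\mathbf H$ entrywise for every $\tilde z$ in every later box. For distinct low users $x,u$, define
$$\mathbf J_{xu}=\sum_{y:\,z^\circ_{xy}>0}\ \sum_{j=0}^{L-1}(\mathbf H^j)_{yu},\qquad \mathbf J_{xx}=0.$$
The row sums of $\mathbf J$ are at most $M^2\sum_{j<L}M^j\le M^{L+2}$. Lemma A.3 partitions the low users into at most $R^2$ classes, within which the row sums are at most $1/(2M)$.

*Remaining stages.* Take each class in turn as $X$, with $m=1$. If $(x,y)$ floats at $\tilde z$, then $z^\circ_{xy}>0$. The terms of (1) with $j\ge L$ have total mass $\beta^L\le1/(2M)$ in each row. Hence
$$\sum_{u\in X\setminus\{x\}}\mathbf p^{\tilde z}_y(u)\le\sum_{u\in X}\mathbf J_{xu}+\beta^L\le\frac1M,$$
which implies (6).

After at most $R^2+2$ stages the recommendation is integral. After $j$ stages its value of $\Delta$ is at most $(M+1)^j\Delta(z)$. The total gain of any node is thus at most
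$$\sum_{j=0}^{R^2+1}M(M+1)^j\Delta(z)\le C(\gamma)\Delta(z),$$
and the total error of any group is at most $t$ times this bound. A user belongs to $X$ in at most two stages, so its list scores fall by at most $4t$. The utility never falls. Between stages, every entry is an input entry or a multiple of $1/M$, so the total time is polynomial. □

## B PROOF OF THEOREM 6.1

Parts 1 and 2 share a construction. Each group is a directed 2-cycle with no other out-edges. There is also a neutral directed cycle on $2D$ nodes. Users have no in-links, have $k_x=1$, and have $D_x-1$ existing edges into the neutral cycle, where $D_x\in\{D,2D\}$. A candidate list contains one node from each of some of the groups.

Every user has PageRank $\gamma/n$, so $q_x=\gamma/(nD_x)$ under every recommendation. Write $z_{xS}$ for the entry of $z$ from $x$ into group $S$. Summing (3) over $S$ gives
$$\mathbf p^z(S)=\frac2n+\kappa\sum_xq_xz_{xS}. \tag{7}$$

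**Part 1.** Take $K\ge\max\{2,1/\varepsilon\}$ groups and $K-1$ users with $D_x=D$. Let every group be a candidate for every user, and let $z_{xS}=1/K$. Every integral recommendation leaves some group without a link. By (7), that group loses $(1-1/K)\kappa\Delta(z)$.

**Part 2.** We adapt the reduction of [2, 13] from 3-dimensional matching. Let $A_1,A_2,A_3$ be sets of equal size, with a family of triples that covers every element. Put $\delta=\gamma/(nD)$. Create a group with floor $2/n+\kappa\delta$ for each triple.

For each element of $A_1$ lying in $j$ triples, create $j-1$ *large* users with $D_x=D$. For each element of $A_2\cup A_3$, create one *small* user with $D_x=2D$. A user's candidates are the triples containing its element. By (7), a large user contributes $\kappa\delta$ and a small user contributes $\kappa\delta/2$.

Given a perfect matching, give each matched triple its two small users and every other triple one large user. This meets all floors.

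Conversely, suppose that an integral recommendation meets all floors. Every element of $A_1$ lies in some triple that receives no large user. That triple must receive both of its small users. Choosing one such triple for each element of $A_1$ gives a perfect matching.

Finally, every deficit is a multiple of $\kappa\delta/2$, and $\Delta\le\delta$. Without a perfect matching, the unfairness is therefore at least $\kappa\Delta/2$.

**Part 3.** We adapt the example of [4]. Let $\ell=\lfloor1/(2\gamma)\rfloor\ge2$, so that $\beta^\ell\ge1/2$. Create layers $1,\dots,\ell$, where layer $j$ has $j$ nodes. For $j<\ell$, the nodes of layer $j$ are users with $d_x=0$ and $k_x=1$, whose candidates are the nodes of the next layer. Each node of layer $\ell$ forms a 2-cycle with a new node, and this pair is a ceiling group.

Let $N$ be a large multiple of $\ell!$. Give each node of layer $j$ its own $N/j$ leaves, each with a single edge to that node. Put $\delta=\beta\gamma N/n$. The leaves supply PageRank $\delta/j$ to each node of layer $j$. Restarts at the other nodes contribute $o(\delta)$ as $N\to\infty$.

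Let $z$ be uniform on each candidate list. The total flow entering layer $j$ is at most $(1+o(1))j\delta$, and it is shared equally. Hence $\Delta(z)\le(1+o(1))\delta$, and every group has PageRank at most $(1+o(1))\delta/\gamma$.

Under an integral recommendation, follow the links from the node of layer 1. The group at the end of this path receives a flow of at least $\sum_{j\le\ell}\beta^{\ell-j}\delta/j\ge\frac12\delta\ln\ell$. Its PageRank is therefore at least $\delta\ln\ell/(2\gamma)$, and it gains at least
$$\big(\tfrac12\ln\ell-1-o(1)\big)\,\delta/\gamma=\Omega(\log(1/\gamma))\cdot\kappa\Delta(z).\qquad\square$$
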